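\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\saw}{saw}
\def\eps{\varepsilon}

\begin{document}

\title{An Approximation Scheme for Real-time Data Collection in Covering Sensor Networks with Bounded Density and Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely one can approach the limit of real-time data collection in a multihop Wireless Sensor Network (WSN). The input is a set of periodic queries with heterogeneous periods, offsets and end-to-end deadlines. We consider networks with local interference that cover a field made of at most $c$ rectangles, with at most $c$ nodes per cell and at most $c$ sinks. For every $\eps>0$, our algorithm either certifies that no schedule with buffers of $c$ packets meets the deadlines, or finds routes and a schedule that run at speed $1+\eps$ and exceed no relative deadline by more than a factor $1+\eps$. The output may use larger buffers. The running time is polynomial in the hyperperiod and, for polylogarithmic $c$, quasi-polynomial in the input size and the largest deadline. For overloaded networks, under the same assumptions and relaxations, we deliver data units whose long-run weight is at least the optimum. We also show that the density bound cannot be removed. Without it, under the planar protocol model with a sufficiently large constant interference range, approximation within some constant factor is NP-hard even for one query.
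\end{abstract}

\section{Introduction}

A control application that relies on a WSN needs its readings on time. It issues periodic queries, and the data answering each query must travel over several hops to a sink before a deadline. Routing, interference and packet order all affect whether this is possible.

Xu, Li and Song~\cite{xls} posed two questions in this setting. Can a given set of queries be scheduled? If not, which data should be served? Their necessary and sufficient conditions on the load differ by a large constant, which exceeds $1000$ under the RTS/CTS model. Their sufficient condition also needs every deadline to exceed the network radius times the largest period. These conditions therefore leave open the cases of high load and of deadlines close to the travel time.

In this paper we answer both questions up to a factor $1+\eps$ in speed and in delay. We assume that interference is local and that the nodes cover a field with bounded density. We compare against the best schedule that uses bounded buffers, and we allow our own schedule larger ones. One parameter $c$ expresses these bounds and limits the number of sinks. Our contributions are as follows.

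First, we give a necessary condition for schedulability, the existence of a \emph{plan} (Theorem~\ref{th:nec}). We cut space-time into tilted cubes. A plan is exact inside small cubes and near the sinks. Elsewhere it conserves only the number of packets that pass through each patch of a cube face.

Second, we show that this condition can be decided by dynamic programming, and that it is sufficient at speed $1+\eps$ with relative deadlines stretched by $1+\eps$ (Theorem~\ref{th:suf}). The faces are tilted so that no packet can cross one backwards. We can therefore stop the local clocks along a face and move the packets to where the next cube expects them. These pauses shrink to zero at the sinks, which lets us treat very short and very long deadlines together. The resulting approximation scheme is Theorem~\ref{th:main}. For polylogarithmic $c$ its running time is polynomial in the hyperperiod and quasi-polynomial in the input size and the largest deadline.

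Third, for overloaded networks we match the optimal long-run weight of timely data, with the same assumptions and relaxations (Theorem~\ref{th:over}).

Finally, we prove that if the density is unbounded, then the planar protocol model with a large constant interference range admits no polynomial-time scheme of this kind unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).

\textbf{Related Work:}
Collecting a batch of packets in minimum time is NP-hard and has a $4$-approximation when interference is measured in hops~\cite{bermond,orl}. Bonifaci \emph{et al.}~\cite{flow} match the optimal maximum delay at speed $5$, and ask whether the completion time has an approximation scheme. Corollary~\ref{cor:one} and Theorem~\ref{th:hard} address the geometric version of their question. Optimal schedules are known for special topologies such as lines~\cite{florens}. Kumar \emph{et al.}~\cite{kumar} approximate end-to-end packet scheduling in disk graphs. Approximation schemes are known for geometric throughput problems, which have no deadlines~\cite{wan}.

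For hard deadlines, Chipara \emph{et al.}~\cite{chipara} schedule queries on a given tree. Jones and Modiano~\cite{jones} give sufficient conditions and a heuristic for fixed routes. Tsanikidis and Ghaderi~\cite{tg} obtain near-optimal policies for stochastic traffic when link capacities are large. We know of no earlier approximation scheme for joint routing and scheduling under interference with heterogeneous deadlines. Some dependence on the hyperperiod is to be expected, since periodic tasks with offsets are hard to test at any constant speedup even on one processor~\cite{periodic}. Our result does not subsume~\cite{xls}, whose test is fast and needs no coverage assumption.

Dynamic programming over a dissection with portals is due to Arora~\cite{arora}. Tilted decompositions of space-time have been used to simulate processor meshes~\cite{bp}. Our hardness proof enforces an equation by two opposite inequalities, as Woeginger~\cite{woeginger} does for vector packing.

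Section~\ref{sec:model} fixes the model, and Section~\ref{sec:col} develops the scheme. Section~\ref{sec:over} treats overload, Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:con} concludes.

\section{System Models}\label{sec:model}

A WSN is a connected graph $G=(V,E)$ with $n$ nodes. A \emph{transmission} is an ordered pair $(u,v)$ with $uv\in E$. An interference model specifies which sets of transmissions are \emph{feasible}, and we assume that this can be tested in polynomial time.

Each node $v$ lies in a given \emph{cell} $z(v)\in\mathbb Z^2$. Distances between cells are measured in the maximum norm. A transmission is located in the cell of its sender. A \emph{block} is a $2\times2$ square of cells. For an integer $c\ge1$, the network is \emph{$c$-covering} if the following conditions hold.
\begin{itemize}
\item[(N1)] \emph{Locality.} Links join cells at distance at most $1$. Single transmissions are feasible, and so are subsets of feasible sets. A set is feasible if its restriction to every block is feasible.
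\item[(N2)] \emph{Density.} Each cell holds at most $c$ nodes.
\item[(N3)] \emph{Coverage.} The occupied cells are partitioned into at most $c$ given rectangles. Two nodes in the same cell, or in cells of one rectangle that share a side, are at most $c$ hops apart.
\end{itemize}

In the Protocol Interference Model (PrIM), two nodes are linked if they are at Euclidean distance at most $1$. Transmissions $(u,v)$ and $(u',v')$ conflict if $\|u-v'\|\le\rho$ or $\|u'-v\|\le\rho$, where $\rho\ge1$. PrIM and the RTS/CTS model satisfy (N1) with square cells of side $\lceil\rho\rceil+2$. Suppose that the field consists of at most $b$ rectangles of cells, and that each of its $\frac13\times\frac13$ subsquares holds between $1$ and $b$ nodes. Then we may take $c=O(\rho^2b)$. A uniformly random deployment in a square, at a sufficiently large density of order $\log n$, has $b=O(\log n)$ with high probability.

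On a rectangular field covered in this way, our algorithms also apply to the physical model with uniform power, noise $N_0>0$ and path loss exponent $\kappa>2$, if the power is raised by a factor $1+\eps$. Indeed, the interference from beyond distance $\ell$ is $O(b\ell^{2-\kappa})$. It is at most $\eps N_0/2$ for some integer $\ell=(b/\eps)^{O(1)}$. Ignoring it relaxes the model and gives (N1) with cells of side $2\ell+2$. The extra power compensates for the ignored term, because $N_0/(1+\eps)+\eps N_0/2\le N_0$ for $\eps\le1$.

Query $i$ has a source set $S_i$, a sink $s_i\notin S_i$, and integers $\chi_i,p_i,d_i\ge1$ and $a_i\ge0$. At times $a_i,a_i+p_i,\dots$, each source releases a \emph{data unit} of $\chi_i$ packets, which must reach $s_i$ within time $d_i$. A transmission carries one packet and takes one slot. Packets may be routed separately, are never merged, and leave the network on delivery. There are at most $c$ distinct sinks.

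The queries are \emph{$c$-schedulable} if some slotted schedule meets all deadlines while no node holds more than $c$ packets at the start of a slot. In a schedule of \emph{speed} $\sigma$, a transmission may start at any time and runs without interruption for time $1/\sigma$. At every instant, the transmissions in progress must be distinct and form a feasible set.

Let $H$ be a common multiple of the periods with $H\ge\max_i a_i$. Let $N$ be the input size plus $\max_i d_i$. We call a quantity \emph{small} if it is $(c\log N/\eps)^{O(1)}$.

\section{Near-optimal Schedules for Data Collection}\label{sec:col}

Throughout this section the network is $c$-covering. We may assume that $1/\eps$ is a positive integer and that all occupied cells lie in $[0,n)^2$. Put $\theta=\eps/3$. Let $L$ be the least positive integer with $2^L\ge\max\{n,4q\}$, where $q$ is the least power of two with
\begin{equation}\label{eq:q}
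q\ge10^8c^9(L+1)^2/\theta^2 .
\end{equation}
Then $L=O(\log(cn/\eps))$, and $q$ is small.

\subsection{A Necessary Condition for Schedulability}

Let $\delta(z)$ be the distance from cell $z$ to the nearest cell containing a sink, minus one, or $0$ if this is negative. The function $\delta$ is $1$-Lipschitz and vanishes at all neighbors of sinks.

\emph{Points and cubes.} A \emph{point} is a pair $P=(z,t)$, where $z=(x,y)$ is a cell and $t\ge0$ is an integer. Its coordinates are
\[
\xi_0=2t,\qquad \xi_1=2t+x,\qquad \xi_2=2t+y .
\]
We say that $(z',t+1)$ \emph{follows} $(z,t)$ if $z$ and $z'$ are at distance at most $1$. In that case every coordinate increases by $1$, $2$ or $3$.

For a power of two $g$, the \emph{cube} of side $g$ and index $(n_0,n_1,n_2)$ consists of the points with $\lfloor\xi_k/g\rfloor=n_k$ for all $k$. Its times differ by less than $g/2$. Its cells are within distance $g-1$ of its \emph{center} $((n_1-n_0)g,(n_2-n_0)g)$. Cubes of side $4q$ are \emph{leaves}.

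\emph{Labels.} Consider a packet of query $i$ released at time $r$. Let $w$ be the largest power of two not exceeding $\max\{1,\eps d_i\}$. Let $f$ be the least multiple of $w$ with $f\ge r+d_i$. The \emph{label} of the packet is $(s_i,f)$. We have
\begin{equation}\label{eq:label}
f-r\le(1+\eps)d_i\quad\text{and}\quad f-r\le3w/\eps .
\end{equation}
A pair $(s,f)$, with $s$ a sink, is \emph{admissible} at $(z,t)$ if some power of two $w\le N$ divides $f$ and
\begin{equation}\label{eq:adm}
\delta(z)<f-t\le3w/\eps .
\end{equation}
The number of labels admissible at a point is $O(c\log N/\eps)$.

\emph{Steps and portals.} A \emph{step} is a tuple $(\lambda,u,v,t)$ in which $u=v$ or $uv\in E$, the label $\lambda$ is admissible at the \emph{tail} $(z(u),t)$, and $u$ is not the sink of $\lambda$. We call $u$ its sender and $v$ its receiver. The step is \emph{final} if $v$ is the sink of $\lambda$. Otherwise it has the \emph{head} $(z(v),t+1)$.

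The \emph{level} of a non-final step is the largest $i\le L$ such that its tail and head lie in different cubes of side $2^i$. The step is \emph{loose} if
\[
\mu:=\min\{2^i,\delta(z(u))\}\ge4q .
\]
Its \emph{size} is then the largest power of two $g$ with $qg\le\mu$, so $g\ge4$. All other steps, including the final ones, are \emph{exact}.

To a loose step of size $g$ we associate the cubes $R$ and $R'$ of side $g$ that contain its tail and head, and the rectangle $F$ from (N3) that contains its sender. A \emph{portal} is a nonempty set consisting of all loose steps with the same triple $(R,R',F)$.

\begin{lemma}\label{lem:portal}
All steps of a portal have the same level. The index of $R'$ minus the index $(n_0,n_1,n_2)$ of $R$ is a nonzero vector in $\{0,1\}^3$. For some $k$, $q$ divides $n_k+1$. Each cell contains at most two tail points and two head points of the portal. The number of labels occurring in the portal is small.
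\end{lemma}
\begin{IEEEproof}
Take a step of the portal, of level $i$. Since $g\le2^i$, the cubes $R$ and $R'$ determine $i$. A step raises each coordinate by at most $3<g$, which gives the second claim.

Some coordinate $\xi_k$ passes a multiple $b$ of $2^i$ during the step. Hence $(n_k+1)g=b$, and $qg$ divides $b$. All tails have $b-3\le\xi_k<b$, and all heads have $b\le\xi_k\le b+2$. Each of these ranges allows at most two times per cell.

Every tail has $\delta\ge qg$, so (\ref{eq:adm}) gives $w>\eps qg/3\ge g$. For each such $w$, the value $f$ is a multiple of $w$ in an interval of length $g+3w/\eps$. This leaves $O(c\log N/\eps)$ labels.
\end{IEEEproof}

\emph{Plans.} A \emph{state} of a point $P=(z,t)$ in an occupied cell consists of two multisets of steps. The \emph{departures} have tail $P$, and the \emph{arrivals} have head $P$. They must satisfy the following condition.
\begin{itemize}
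\item[(P1)] For each node $v$ in $z$, the labels of the departures with sender $v$ are, as a multiset, the labels of the arrivals with receiver $v$ together with those of the packets released at $v$ at time $t$. There are at most $c$ of them.
\end{itemize}
A \emph{plan} assigns a state to every such point, subject to three more conditions.
\begin{itemize}
\item[(P2)] Each exact non-final step occurs equally often as a departure and as an arrival.
\item[(P3)] For each block and time, the exact departures with $u\ne v$ give distinct transmissions that form a feasible set.
\item[(P4)] Each portal has equally many departures and arrivals of each label.
\end{itemize}

\begin{theorem}\label{th:nec}
If the queries are $c$-schedulable, then a plan exists.
\end{theorem}
\begin{IEEEproof}
Record what each packet does in each slot as a departure and, unless the step is final, also as an arrival. An undelivered packet in cell $z$ needs at least $\delta(z)+1$ more slots. Together with (\ref{eq:label}), this shows that its label is admissible. The buffer bound gives (P1), and (N1) gives (P3). Conditions (P2) and (P4) hold because the arrivals are the non-final departures.
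\end{IEEEproof}

\subsection{An Algorithm for Finding a Plan}

Call a cell, and every point in it, \emph{near} if $\delta\le4q$. An exact step whose ends lie in different leaves has $\delta<4q$ at its tail, so both ends are near. The next lemma shows that interference across leaves also matters only at near points.

\begin{lemma}\label{lem:block}
If a block contains a cell that is not near, then the tails of all exact steps from that block at a given time lie in one leaf.
\end{lemma}
\begin{IEEEproof}
All cells of the block have $\delta\ge4q$, so no step from it is final. Suppose that two such tails $P,P'$ lie in different leaves. We may assume that $\xi_k(P)<b\le\xi_k(P')$ for some $k$ and some multiple $b$ of $4q$. The two coordinates differ by at most $1$, so $\xi_k(P)=b-1$. Every step from $P$ therefore leaves its leaf and is loose, a contradiction.
\end{IEEEproof}

Let $Q$ be a cube of side $2^j$, where $4q\le2^j\le2^L$. A portal of level less than $j$ has either all or none of the ends of its steps in $Q$. In the first case we call it \emph{inner}. A portal of level at least $j$ has no step with both ends in $Q$. We call it \emph{open} if one of its steps has an end in $Q$. A point of $Q$ is \emph{exposed} if some point outside $Q$ is within $1$ of it in both cell and time.

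An assignment of states to $Q$ is \emph{valid} if it satisfies (P2) for steps with both ends in $Q$, (P3) for the departures from $Q$, and (P4) for the inner portals. Its \emph{signature} lists
\begin{itemize}
\item the states of the exposed near points of $Q$, and
\item for each open portal and label, the number of departures minus the number of arrivals in $Q$.
\end{itemize}

\begin{lemma}\label{lem:sig}
The logarithm of the number of signatures of $Q$ is small.
\end{lemma}
\begin{IEEEproof}
A state has at most $2c^2$ steps, each chosen from a small set. There are $O(cq^2)$ near cells. An exposed point is within $3$ of one of the six planes bounding $Q$ in the coordinates $\xi$. Hence each cell has $O(1)$ exposed points, and the first part of a signature has a description of small length.

Consider an open portal of size $g$ and level $i\ge j$, and one of its steps with an end in $Q$. The tail is within $3$ of $Q$ and of one of the six planes. By the choice of $g$, either $2^i<2qg$, or $\delta<2qg$ at the tail. In the first case $Q$ has side less than $2qg$. In the second case the tail's cell is within $2qg$ of a sink, and the plane determines its time up to $O(qg)$.

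In both cases the tail lies in one of $O(c)$ sets of diameter $O(qg)$. This leaves $O(cq^3)$ choices for $R$. There are at most $7$ choices for $R'$, $c$ for $F$, and $L$ for $g$. So the number of open portals is small. By Lemma~\ref{lem:portal}, each has a small number of labels, and each recorded difference is at most $2cn$ in absolute value.
\end{IEEEproof}

\begin{lemma}\label{lem:dp}
In time $H^{O(1)}2^{(c\log N/\eps)^{O(1)}}$ one can decide whether a plan exists and, if so, find an eventually periodic one.
\end{lemma}
\begin{IEEEproof}
The first phase treats the leaves. A leaf has at most $(4q)^3$ points, so we enumerate its valid assignments. We keep one for each signature.

The second phase treats larger cubes. For a cube $Q$, we try every choice of one signature for each of its eight children. Three kinds of conditions remain to be checked.
\begin{itemize}
\item An instance of (P2) that joins two children involves only exposed near points.
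\item An instance of (P3) that meets two children either involves only exposed near points or, by Lemma~\ref{lem:block}, has already been checked in a leaf.
\item A portal that is inner for $Q$ but for no child is open for every child that it meets. We check (P4) by adding the recorded differences.
\end{itemize}
The signature of $Q$ is also determined by those of its children. We thus obtain all signatures of valid assignments, up to side $2^L$.

The third phase handles the infinite horizon. Divide time into \emph{slabs} of $2^{L-1}$ slots. The occupied points of a slab lie in four cubes of side $2^L$, and a signature of the slab is a choice of one for each. Every remaining condition involves one slab or two consecutive slabs, and is checked from signatures as above.

Let $W$ be the least power of two with $W\ge N$, and put $\Pi=2^LWH$. From time $\Pi$ on, all conditions are invariant under adding $\Pi$ to the times and to the values $f$. Form a directed graph whose vertices are the internally consistent signatures of the slabs in $[0,2\Pi)$. Its arcs join consistent signatures of consecutive slabs, where the last slab is followed by the slab starting at $\Pi$. Every plan gives an infinite walk starting in the first slab, and every such walk gives a plan. Such a walk exists exactly when a cycle is reachable from the first slab. Lemma~\ref{lem:sig} gives the running time.
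\end{IEEEproof}

\subsection{A Sufficient Condition for Schedulability}

We now turn a plan into a schedule of speed $\sigma=(1+\theta)^2\le1+\eps$. We measure real time in \emph{ticks} of length $1/\sigma$. Exact steps are executed as planned, on a distorted clock. The packets of loose steps are carried during reserved ticks.

Let $\saw(x)=1-(x-\lfloor x\rfloor)\in(0,1]$. Put
\[
\eta=\frac{\theta}{12(L+1)},\qquad A_j(z)=\eta\min\{2^j,\delta(z)\},
\]
and define, for every point $P=(z,t)$,
\[
\phi(P)=(1+\theta)t+\sum_{j=0}^L\sum_{k=0}^2A_j(z)\saw\!\Big(\frac{\xi_k(P)}{2^j}\Big).
\]
Each term of the sum jumps up at a face and then decreases slowly. The jumps are the pauses, and the extra speed makes up for them.

\begin{lemma}\label{lem:clock}
(a) If $P'$ follows $P$, then $\phi(P')\ge\phi(P)+1$. If $P$ and $P'$ are the tail and head of a loose step of size $g$, then $\phi(P')\ge\phi(P)+\eta qg$.

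(b) On a cube of side $g$, the function $\phi$ varies by at most $2g$.
\end{lemma}
\begin{IEEEproof}
(a) Consider the term with indices $j,k$. Let $J\ge0$ be the increase of $\lfloor\xi_k/2^j\rfloor$ from $P$ to $P'$. The factor $A_j$ changes by at most $\eta$, and the saw factor increases by at least $J-3/2^j$. Since $A_j\le\eta2^j$, the term increases by at least $A_j(z)J-4\eta$, where $z$ is the cell of $P$. The $3(L+1)$ losses of $4\eta$ total $\theta$, which proves the first claim. For a loose step of level $i$, some term with $j=i$ has $J\ge1$, and $A_i(z)\ge\eta qg$.

(b) The term $(1+\theta)t$ varies by at most $g$. A term with $2^j\le g$ lies in $[0,\eta g]$. If $2^j>g$, then $A_j$ varies by at most $2\eta g$ on the cube, and the saw factor varies by at most $g/2^j$. So every term of the sum varies by at most $3\eta g$, and $9(L+1)\eta\le1$.
\end{IEEEproof}

A second distortion creates the reserved ticks. Put $m=4/\theta$ and
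\[
\psi(P)=(1+\theta)\phi(P)+\min\Big\{2,\frac{\theta\delta(z)}2\Big\}\saw\!\Big(\frac{\phi(P)}m\Big).
\]
Then $\psi(z,t)\ge\sigma t$, with equality when $\delta(z)=0$. If $P'$ follows $P$ and $D=\phi(P')-\phi(P)$, then $D\ge1$ and
\begin{equation}\label{eq:causal}
\psi(P')-\psi(P)\ge(1+\theta)D-\frac\theta2-\frac{2D}m\ge1 .
\end{equation}

Where $\delta\ge m$, we have $\psi=\Psi(\phi)$ with
\[
\Psi(x)=(1+\theta)x+2\saw(x/m).
\]
This function satisfies $\Psi(x')-\Psi(x)\ge x'-x$ for $x'\ge x$. For each integer $j$, it takes no value in $[(1+\theta)jm,(1+\theta)jm+2)$. Define the $j$-th \emph{spare tick} as
\[
I_j=[(1+\theta)jm+1,\ (1+\theta)jm+2).
\]
Then $[\psi(P),\psi(P)+1)$ meets no spare tick when $\delta\ge m$ at $P$. Consecutive spare ticks start at most $8/\theta$ apart.

By (P4), we can pair the departures of each portal with its arrivals so that paired steps have equal labels. The \emph{transfer} of the portal moves one packet from the sender of each departure to the receiver of its paired arrival.

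\begin{lemma}\label{lem:transfer}
The transfer of a portal $(R,R',F)$ of size $g$ can be done in $504c^5g$ ticks, with at most one transmission per block in each tick. It uses only nodes within distance $g+c$ of the center of $R$, and stores $O(c^2)$ packets at each.
\end{lemma}
\begin{IEEEproof}
We take each packet to the sender of its arrival and then along that step. The senders of all the steps lie in a subrectangle $F'$ of $F$ with sides less than $2g$. By Lemma~\ref{lem:portal}, (N2) and (P1), each cell contains the senders of at most $2c^2$ departures and the receivers of at most $2c^2$ arrivals. Hence it contains the senders of at most $18c^2$ arrivals. By K\H{o}nig's edge-coloring theorem, the demands split into $18c^2$ partial permutations of the cells of $F'$. We serve these one after another.

Every permutation of an $a\times b$ grid can be realized by at most $2a+b$ rounds of swaps along matchings, by the constructive proof of Alon, Chung and Graham~\cite{acg}. Choose a representative node in each cell. One round brings the packets to the representatives, and at most $6g$ rounds permute them. One round brings them to the senders of their arrivals, and one more performs those steps. In all there are at most $18c^2(6g+3)\le126c^2g$ rounds.

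In each round, each cell starts at most one packet along a path of at most $c$ links, by (N3). Let cells that are congruent modulo $2c$ in both coordinates act together. Their transmissions are at least two cells apart, so they share no block. A round therefore takes at most $4c^3$ ticks.

A node holds at most $2c$ packets that have not started and $2c$ that have finished. Any other packet there started the current round within distance $c$, so there are $O(c^2)$ of them.
\end{IEEEproof}

Give each portal a \emph{color} consisting of its size, its rectangle, the index difference of $R'$ and $R$, the least $k$ as in Lemma~\ref{lem:portal}, and the index of $R$ modulo $c+3$. We may number the colors $0,\dots,K-1$, where $K=1344c^4(L+1)$. The \emph{life span} of a portal is the interval from the least value of $\psi$ at its tails to the greatest value at its heads.

\begin{lemma}\label{lem:color}
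Two distinct portals of the same color have disjoint life spans, or their transfers share no node and no block.
\end{lemma}
\begin{IEEEproof}
Suppose that their cubes $R$ have different centers. The centers are then at least $(c+3)g\ge2(g+c)+2$ apart, and Lemma~\ref{lem:transfer} applies.

Otherwise their indices differ by $(j,j,j)$ with $j\ne0$. By Lemma~\ref{lem:portal}, $q$ divides $j$. Each tail of the later portal is thus at least $(q-2)g/2$ slots after each head of the earlier one, and at most $2g$ cells away. A chain of points, each following the previous one, leads from that head to that tail. Now apply (\ref{eq:causal}).
\end{IEEEproof}

\begin{theorem}\label{th:suf}
If a plan exists, then there is a schedule of speed $1+\eps$ that delivers every packet of query $i$ within time $(1+\eps)d_i$. Each node stores $O(c^6L)$ packets, apart from its own packets that have not yet been sent.
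\end{theorem}
\begin{IEEEproof}
Execute each exact departure with $u\ne v$ and tail $P$ during $[\psi(P),\psi(P)+1)$. Give the spare tick $I_j$ to color $j\bmod K$. For a portal of size $g$, let $\alpha$ be the greatest value of $\phi$ at its tails. Run its transfer in the first spare ticks of its color after time $\Psi(\alpha)$.

\emph{Transfers finish in time.} All ends of the portal's steps have $\delta\ge qg-1\ge m$, so $\psi=\Psi(\phi)$ there. By Lemma~\ref{lem:clock}, every head has $\phi\ge\alpha-2g+\eta qg$. Hence at least $(\eta q-2)g$ ticks pass between $\Psi(\alpha)$ and the least value of $\psi$ at a head. By (\ref{eq:q}),
\[
(\eta q-2)g\ge505c^5g\cdot8K/\theta .
\]
This interval therefore contains the $504c^5g$ spare ticks required by Lemma~\ref{lem:transfer}.

\emph{There is no interference.} Fix a block and an instant. By (\ref{eq:causal}), all exact transmissions in progress in the block come from the same slot $t$. They are feasible by (P3) and (N1).

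A block used by a transfer of size $g$ has $\delta\ge qg-2g-c-1\ge m$ throughout. It thus carries no exact transmission during a spare tick. By Lemmas~\ref{lem:transfer} and~\ref{lem:color}, it carries at most one transfer transmission at a time. Condition (N1) now gives feasibility in the whole network.

\emph{Packets are available.} Process the points $P=(z,t)$ in increasing order of $\psi$. The packets for exact arrivals at $P$ are in place by time $\psi(P)$, by (P2) and (\ref{eq:causal}). Those for loose arrivals are in place because transfers finish in time. New packets are released at tick $\sigma t\le\psi(P)$. By (P1), we can assign all these packets bijectively to the departures from $P$, respecting nodes and labels.

\emph{Deadlines are met.} A packet with label $(s,f)$ is assigned at a sequence of points along which $\psi$ strictly increases. By (\ref{eq:adm}), all these points have $t<f$. There are finitely many of them, so the packet eventually takes a final step. That step has $\delta=0$ at its tail and ends at tick $\sigma t+1$, which is real time at most $t+1\le f$. Inequality (\ref{eq:label}) gives the delay bound.

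\emph{Buffers.} The sender of an exact step stores its packet for one tick, so at most $c$ such packets are at a node at once. If the head is $(z,t)$, the receiver stores the packet only between $\psi(z,t-2)$ and $\psi(z,t)$, reading the first value as $0$ when $t=1$. This accounts for at most $2c$ more packets. By Lemmas~\ref{lem:transfer} and~\ref{lem:color}, transfers account for $O(c^2K)$.

Finally, we raise the speed from $\sigma$ to $1+\eps$ by keeping all start times and shortening the transmissions.
\end{IEEEproof}

The construction is effective. An eventually periodic plan gives an eventually periodic schedule, because $\phi$, $\psi$ and the colors repeat once the period is multiplied by $(c+3)Km/\theta$. Theorem~\ref{th:nec}, Lemma~\ref{lem:dp} and Theorem~\ref{th:suf} now give our main result.

\begin{theorem}\label{th:main}
Given $\eps\in(0,1]$, a $c$-covering network and queries with at most $c$ sinks, a deterministic algorithm does one of the following in time $H^{O(1)}2^{(c\log N/\eps)^{O(1)}}$.
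\begin{itemize}
\item It correctly reports that the queries are not $c$-schedulable.
\item It outputs an eventually periodic schedule of speed $1+\eps$ in which every packet of query $i$ has delay at most $(1+\eps)d_i$. Each node stores $O(c^6\log(cn/\eps))$ packets besides its own unsent ones.
\end{itemize}
\end{theorem}

If common slot boundaries are required, round every start time up to a whole tick. Two transmissions that started at least one tick apart still do so. The schedule therefore stays valid, and delays grow by less than one tick. For a single collection, no speedup is needed.

\begin{corollary}\label{cor:one}
Suppose that at most $c$ packets per node are to be collected once at one sink of a $c$-covering network. Let $T^*$ be the minimum length of a slotted schedule with buffers of $c$ packets. A slotted unit-speed schedule of length at most $(1+\eps)T^*$, possibly with larger buffers, can be found in time $2^{(c\log n/\eps)^{O(1)}}$.
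\end{corollary}
\begin{IEEEproof}
Sending packets one at a time, nearest first, shows that $T^*\le cn^2$. If $T^*<1/\eps$, there are at most $9c/\eps$ packets, and exhaustive search suffices. Otherwise, release the packets with period and deadline $d$, for $d=1,2,\dots$, and apply Theorem~\ref{th:main}. The first success has $d\le T^*$. Keep the packets of the first period, round to ticks, and read ticks as slots. The length is at most $(1+\eps)^2T^*+1\le(1+4\eps)T^*$. Rescale $\eps$.
\end{IEEEproof}

\section{Overloaded Networks}\label{sec:over}

Now let each data unit of query $i$ have weight $\omega_i>0$, and allow a unit to be discarded when it is released. The \emph{value} of a schedule is the upper limit, as $t\to\infty$, of $1/t$ times the weight of the accepted units released before time $t$. Let $\mathrm{OPT}_c$ be the supremum of the values of slotted schedules that use buffers of $c$ packets and deliver every accepted unit on time.

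\begin{theorem}\label{th:over}
Under the assumptions and within the time bound of Theorem~\ref{th:main}, one can find a schedule of value at least $\mathrm{OPT}_c$. It has the speed and buffer bounds of that theorem, and delivers every accepted unit of query $i$ within time $(1+\eps)d_i$.
\end{theorem}
\begin{IEEEproof}
Let a state also specify which of the units released at its point are accepted, and use only these in (P1). At most $c$ units are accepted per node and slot, so there are $N^{O(c^2)}$ additional choices per point. The proofs of Theorems~\ref{th:nec} and~\ref{th:suf} apply unchanged to the accepted units.

In Lemma~\ref{lem:dp}, keep for each signature an assignment of maximum accepted weight. Give each vertex of the final graph the total weight of its four cubes. No infinite walk has a larger limiting mean weight than the best reachable cycle. Karp's algorithm~\cite{karp} finds that cycle in time polynomial in the size of the graph and the length of the weights. The resulting plan has value at least $\mathrm{OPT}_c$.
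\end{IEEEproof}

In~\cite{xls}, a query must be kept or dropped as a whole. For $k$ queries, we can run Theorem~\ref{th:main} on all $2^k$ subsets. This schedules, with the same relaxations, a subset at least as heavy as every $c$-schedulable one. The time bound is unchanged when $k$ is polylogarithmic.

\section{Hardness in Dense Networks}\label{sec:hard}

We show that (N2) cannot be dropped from Theorem~\ref{th:main}.

\begin{theorem}\label{th:hard}
For every sufficiently large integer $\rho$ there are $\eps_0>0$ and $c$ with the following property. Consider planar PrIM networks that satisfy (N1) and (N3), and a single query with $\chi=1$ and with period and deadline $d$. It is NP-hard to distinguish between these cases:
\begin{itemize}
\item the query is $2$-schedulable;
\item no schedule of speed $1+\eps_0$ has delay at most $(1+\eps_0)d$, whatever its buffers.
\end{itemize}
\end{theorem}

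Here $d$ is polynomial in $n$. So a quasi-polynomial scheme without (N2) would put NP in quasi-polynomial time.

\begin{IEEEproof}
We use the following result~\cite{cc}. For some $\gamma>0$, given a cubic graph $\Gamma$ on $k$ vertices and an integer $\alpha_0$, it is NP-hard to distinguish $\alpha(\Gamma)\ge\alpha_0$ from $\alpha(\Gamma)\le\alpha_0-\gamma k$. Here $\alpha$ is the independence number. We may assume that $k$ is large.

\emph{Triples with sum zero.} Subdivide every edge of $\Gamma$ twice. The new graph has $m=4k$ vertices and independence number $\alpha(\Gamma)+3k/2$. We create \emph{elements}, each with a color in $\{0,1,2\}$ and an integer number.
\begin{itemize}
\item The three edges at the original vertex $i\in\{1,\dots,k\}$ get colors $0,1,2$ and numbers $i,i,-2i$.
\item The middle edge of the $j$-th subdivided edge gets the number $10kj$ and a color different from those of its two neighboring edges.
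\item Each new vertex gets a private element of its missing color. Its number is minus the sum of the numbers of the two edges at that vertex.
\end{itemize}
Numbers within a color are distinct. Indeed, the three kinds of elements use disjoint ranges, as do the private elements for different $j$. Two private elements with the same $j$ and color come from distinct outer edges of the same color, so their numbers differ.

Each vertex now gives a triple $(b_0,b_1,b_2)$ of numbers, one of each color, with sum zero. Two triples share an element exactly when their vertices are adjacent. The maximum number of disjoint triples is therefore $\mu^*=\alpha(\Gamma)+3k/2$.

Add elements with unused numbers until each color has $m$ elements. Let $Z=O(k^2)$ bound all the numbers in absolute value. Let $\mathcal B$ consist of the vertex triples and all permutations of $\pm(Z,Z,-2Z)$.

\emph{Sites.} Put $r_0=(0,0)$, $r_1=(\ell,0)$,
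\begin{align*}
a_0&=r_0+(\cos29^\circ,\sin29^\circ),\\
a_1&=r_1+(-\cos29^\circ,\sin29^\circ),
\end{align*}
where $\ell>0$ is chosen so that $\|r_0-a_1\|=\|r_1-a_0\|=\rho$. Let $a_2$ be the point in the upper half-plane at distance $\rho$ from both $r_0$ and $r_1$. Put $r_2=a_2+(0,0.995)$. As $\rho\to\infty$,
\[
\|r_2-a_0\|-\rho\to0.995\cos30^\circ-\cos31^\circ>0 .
\]
So $r_2$ is farther than $\rho$ from $a_0$ and, by symmetry, from $a_1$. For large $\rho$, all sides of the triangle $r_0r_1r_2$ have length $\rho+0.87\pm0.01$.

Index the corners modulo $3$. At corner $X$, use coordinates with origin $r_X$ and first axis along the inner bisector. Orient them so that corner $X+1$ lies at a positive angle, which is close to $30^\circ$. Then $a_X$ is within $0.02$ of $(1,0)$. Place nodes at $x_X=(0.4,0.9)$ and $y_X=(1.3,1.2)$.

Put the sink at the centroid of $y_0,y_1,y_2$. Join it to each $y_X$ by a straight chain of nodes with spacing between $0.9$ and $1$. The chain nodes, including the $y_X$ and the sink, form the \emph{core}. Among these sites, the only pairs at distance at most $1$ are consecutive sites on the three paths $a_X,r_X,x_X,y_X,\dots$ to the sink. Let $h$ be the total number of links on the three paths from the $x_X$ to the sink. It depends only on $\rho$.

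For a site $p$ at a corner, let $p^\pm=p\cdot(\cos30^\circ,\pm\sin30^\circ)$ in that corner's coordinates. If $p$ is at corner $X$ and $p'$ is at corner $X+1$, then for large $\rho$,
\[
\|p-p'\|=\rho+0.87-p^+-p'^-\pm0.02 .
\]
Up to an error of $0.02$, the values are as follows.
\[
\begin{array}{c|cccc}
 & r & a & x & y\\\hline
p^+ & 0 & 0.87 & 0.80 & 1.73\\
p^- & 0 & 0.87 & -0.10 & 0.53
\end{array}
\]
We obtain three facts, each with a constant margin.
\begin{itemize}
\item[(G1)] The sites $a_X$ are within $\rho$ of each other.
\item[(G2)] Each $y_X$ is within $\rho$ of all sites $a_Y,x_Y,y_Y$. By convexity, every core node is within $\rho$ of all $a_Y$, all $x_Y$ and all core nodes.
\item[(G3)] The transmissions $(r_X,x_X)$ and $(x_{X+1},y_{X+1})$ do not conflict.
\end{itemize}

\emph{Sources and receivers.} We place one node at $r_2$, and tiny clusters at $r_0,r_1,a_0,a_1,a_2$. For $X\in\{0,1\}$, let $e_{XY}$ be the unit vector from $r_X$ to $a_Y$. The vector $e_{XX}$ is a positive combination of the other two. So there are vectors $v_{XY}=\beta_{XY}e_{XY}$ with
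\[
\beta_{XX}=-1,\quad\beta_{XY}>0\ \ (Y\ne X),\quad\textstyle\sum_Yv_{XY}=0 .
\]
For each $Y$, the vectors $v_{0Y}$ and $v_{1Y}$ are linearly independent, since $a_Y$ is not on the line $r_0r_1$.

Let $\tau=k^{-5}$. An element of color $Y$ and number $\nu$ becomes a source at $a_Y+\tau\zeta$, where
\[
v_{0Y}\cdot\zeta=\nu+\tfrac12,\qquad v_{1Y}\cdot\zeta=-\nu+\tfrac12 .
\]
For each $b\in\mathcal B$ and $X\in\{0,1\}$, place a receiver $r_X(b)=r_X+\tau\zeta'$, where $v_{XY}\cdot\zeta'=(-1)^Xb_Y$ for all three $Y$. This system is solvable because both the $v_{XY}$ and the $b_Y$ sum to zero, and the $v_{XY}$ span the plane. Round all coordinates to rationals with error at most $\tau^2$.

Let $D$ be the distance between this source and this receiver. Since $\tau Z^2=o(1)$, a first-order expansion gives
\[
\frac{\beta_{XY}\,(D-\|r_X-a_Y\|)}{\tau}=(-1)^X(\nu-b_Y)+\tfrac12+o(1).
\]
Say that the source \emph{suits} $r_X(b)$ if $Y=X$ and $D\le1$, or if $Y\ne X$ and $D>\rho$. The formula shows that it suits $r_0(b)$ exactly when $\nu\ge b_Y$, and suits $r_1(b)$ exactly when $\nu\le b_Y$.

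Two sources at the same corner cannot transmit together. By (G1), a transmission from one source to another excludes all other sources. So three sources with numbers $\nu_0,\nu_1,\nu_2$ can transmit together exactly when some $b,b'\in\mathcal B$ satisfy $b_Y\le\nu_Y\le b'_Y$ for all $Y$. Both triples have sum zero, so this forces $b=(\nu_0,\nu_1,\nu_2)=b'$. Thus the three sources must form a vertex triple. Any two sources at different corners can transmit together, using the permutations of $\pm(Z,Z,-2Z)$.

The network has bounded extent and bounded hop diameter. It satisfies (N1) and (N3) with a single large cell.

\emph{Lower bound.} Consider a slotted collection of one packet from each source. Group the $3m$ sources by the slot of their first transmission. Groups have size at most $3$, and at most $\mu^*$ of them have size $3$. So there are at least $(3m-\mu^*)/2$ such slots.

The packets also need $hm$ transmissions into the core, each sent by some $x_X$ or by a core node. By (G2), these conflict with each other and with every transmission by a source. The length is therefore at least
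\[
T_0=(3m-\mu^*)/2+hm .
\]

\emph{Upper bound.} Send $\mu^*$ disjoint triples to the receivers, in one slot each. Send the remaining sources in groups of two per corner, in three slots per group. If one source per corner is left, use two more slots. This takes at most $(3m-\mu^*+1)/2$ slots.

Interleave these groups with $m+1$ phases of $h$ slots. Send the next group only when the receivers are empty. In each phase, each $x_X$ forwards to the sink the packet it obtained in the previous phase, one link per slot. By (G3), $x_X$ can obtain a new packet from a receiver in the slot allotted to $(x_{X+1},y_{X+1})$. No node holds more than two packets, and the length is at most $T_0+h+1$.

\emph{The gap.} We have $T_0=(21/4+4h)k-\alpha(\Gamma)/2$. Set
\[
d=\lceil(21/4+4h)k-\alpha_0/2\rceil+h+1 .
\]
If $\alpha(\Gamma)\ge\alpha_0$, repeating the schedule above shows that the query is $2$-schedulable. If $\alpha(\Gamma)\le\alpha_0-\gamma k$, then
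\[
T_0\ge d+\gamma k/2-h-2>(1+\eps_0)^2d
\]
for a suitable constant $\eps_0>0$ and large $k$.

A schedule of speed $1+\eps_0$ and delay $(1+\eps_0)d$ would give a slotted collection of length at most $(1+\eps_0)^2d$. To see this, keep the first period, scale transmissions to unit length, and round their start times down. Transmissions that now share a slot overlapped before, so they do not conflict. This contradicts the lower bound.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

For covering networks of bounded density with few sinks, we gave an approximation scheme for real-time data collection with arbitrary deadlines, measured against schedules with bounded buffers. It loses only a factor $1+\eps$ in speed and in delay, uses larger buffers, and extends to overloaded networks. Without the density bound, no such scheme exists under the usual complexity assumptions.

The exponents in our running time are far too large for practical use. We have not shown that the time can be made polynomial. We also leave open whether the coverage assumption or the buffer bound on the optimal schedule can be removed.

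\end{document}
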